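# Weak Detectability of Live, Bounded and Reversible Petri Nets Is 2-EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifier nets were proposed to check strong notions of detectability of bounded labeled Petri nets without an observer, and an algorithm of low complexity for the weak notions was left open. We show that none exists. With a known initial marking, weak and periodically weak detectability are 2-EXPSPACE-complete for live, bounded and reversible nets, and Ackermann-complete for live and bounded nets. Fixing the net does not remove the difficulty. For nets consisting of safe places and one buffer, the sets of buffer capacities at which weak detectability holds are exactly the unary context-sensitive languages. For one such net, the property cannot be decided in space sublinear in the number of basis markings. All lower bounds are unconditional and use a single unobservable transition.

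## I. Introduction

Detectability asks whether the observations of a discrete event system eventually reveal its current state. Shu, Lin and Ying [1] introduced four versions. The strong ones concern every trajectory and the weak ones concern some trajectory. In each case the state must be known either permanently or periodically.

For finite automata, the two strong properties are decidable in polynomial time [2], and even in nondeterministic logarithmic space [3]. The two weak properties are PSPACE-complete [3], [4], and become EXPSPACE-complete for networks of automata [5].

For unbounded labeled Petri nets, Masopust and Yin [6] proved weak detectability undecidable. For bounded nets, all four properties can be checked on the observer of the *basis reachability graph* (BRG) [7]. Lan, Tong, Seatzu and Guo [8] proposed to replace the observer by a *verifier net*, which synchronizes two copies of the system. They treated the strong properties, argued that this method does not reach the weak ones, and asked for an algorithm of low complexity for the latter. The question is repeated in [9].

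We answer it negatively, even under the three standard requirements on a Petri net model: liveness, boundedness and reversibility. The following results hold for both weak properties.

| Class of systems | Complexity |
|---|---|
| One fixed live, bounded, reversible net, with a buffer capacity given in binary | EXPSPACE-complete |
| Live, bounded and reversible | **2-EXPSPACE-complete** |
| Live and bounded | Ackermann-complete |
| Live and reversible | undecidable |

We also determine how weak detectability can depend on the number $k$ of tokens supplied to a fixed net. The strong properties hold on an initial segment of the values of $k$. For the weak properties, nets with one buffer and otherwise safe places give exactly the unary context-sensitive sets. Nets that are bounded for every $k$ give exactly the primitive recursive sets.

The closest earlier results, and the ideas taken from them, are as follows.

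1. Exponential-space completeness is known for weak detectability of networks of automata [5] and for opacity of safe nets [10]. Our main bound is one exponential higher. It uses the reversible nets of Mayr and Meyer [11] and Rackoff's bound [12].
2. Comparing the reachability sets [13] or the languages [14] of two bounded nets is not primitive recursive. Given [6], a similar bound for weak detectability is to be expected, and we use the same kind of token generator. We add liveness and the exact description for fixed nets.
3. The passage from language inclusion to weak detectability comes from [6], and the recognition of faulty computations comes from [15]. Automata with a counter ceiling were studied in [16], where the existence of a ceiling that gives universality is proved undecidable. Our construction simulates exactly $k$ tape cells with one buffer of capacity $k$, and it preserves liveness, boundedness and reversibility.

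Section II fixes notation and states the results we use. Section III gives the construction, Section IV derives the bounds, and Section V concludes.

## II. Preliminaries and Background

### A. Petri Nets

A *labeled Petri net* (LPN) system is a tuple $G=(N,M_0,E,\ell)$. Here $N=(P,T,Pre,Post)$ is a net with $m$ places, $M_0$ is the known initial marking, and $\ell:T\to E\cup\{\varepsilon\}$ is the labeling. Markings are written as sums of places. We write $X\xrightarrow{e}Y$ for a transition with label $e$ that consumes $X$ and produces $Y$. The reachability set is $R(G)$.

The system is

- *bounded* if $R(G)$ is finite;
- *reversible* if $M_0$ is reachable from every marking of $R(G)$;
- *live* if, from every marking of $R(G)$, every transition can eventually fire.

A place is *safe* if it never holds more than one token.

As in [8], LPN systems are assumed deadlock free, with an acyclic unobservable subnet. Transitions without arcs are excluded. A bounded system then has no infinite unobservable firing sequence.

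The nodes of the BRG are the *basis markings*. They are obtained from $M_0$ by repeatedly firing an observable transition after a minimal unobservable sequence that enables it. In particular, every marking reached by observable transitions alone is a basis marking.

### B. Detectability

The *estimate* after an observation $w\in E^*$ is
$$\mathcal C(w)=\{M\mid M_0[\sigma\rangle M\text{ for some }\sigma\text{ with }\ell(\sigma)=w\}.$$
The language $\mathcal L(G)$ consists of the words with a nonempty estimate. An *infinite observation* is an infinite word $\omega$ that labels a firing sequence from $M_0$. Its prefix of length $i$ is $\omega_i$.

**Definition II.1.** The system $G$ is *weakly detectable* if there are $K\in\mathbb N$ and an infinite observation $\omega$ with $|\mathcal C(\omega_i)|=1$ for all $i\ge K$. It is *periodically weakly detectable* if there are $K$ and $\omega$ such that any $K$ consecutive indices include an $i$ with $|\mathcal C(\omega_i)|=1$.

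It is *strongly*, respectively *periodically strongly*, *detectable* if the corresponding condition holds with one $K$ for all infinite observations. ⋄

The *observer* has the nonempty estimates as states, with edges $\mathcal C(w)\xrightarrow{e}\mathcal C(we)$.

**Proposition II.2** ([1]). A bounded system is weakly detectable if and only if its observer has a cycle of singletons. It is periodically weakly detectable if and only if its observer has a cycle containing a singleton.

Either kind of cycle can be guessed while storing a constant number of estimates. Given a bound $B$ on the tokens in each place, both properties are therefore decidable in space polynomial in $(B+1)^m$ and the size of $G$.

### C. Known Bounds

Numbers are written in binary unless stated otherwise. A problem on a class of systems assumes that its input belongs to the class, and our reductions produce only members of the class.

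The class 2-EXPSPACE consists of the problems decidable in space $2^{2^{p(n)}}$ for a polynomial $p$. Put
$$F_1(n)=2n,\qquad F_{j+1}(n)=F_j^{(n)}(1),\qquad \mathrm{Ack}(n)=F_n(n),$$
where $F_j^{(n)}$ is the $n$-fold iterate. Every primitive recursive function of $k$ is bounded by $F_j(k+3)$ for some $j$.

The class Ackermann consists of the problems decidable in space $\mathrm{Ack}(p(n))$ for a primitive recursive $p$. Completeness for this class refers to primitive recursive reductions [17]. For the other classes it refers to polynomial-time reductions.

**Proposition II.3** ([12]; see also [18, Lemma 3.5]). There is a polynomial $p$ with the following property. Let a net and a target marking have total size $n$. If the target can be covered from a marking $M$, it can be covered from $M$ in at most $2^{2^{p(n)}}$ steps. The bound does not depend on $M$.

**Proposition II.4** ([11, Lemmas 6 and 8]; see also [19, Section 4]). For each $n\ge1$, one can construct in time polynomial in $n$ a net that contains the reverse of each of its transitions and has places $s,f,c,y$ with the following property. Exactly one marking reachable from $s+c$ has a token in $f$, namely $f+c+2^{2^n}y$.

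**Proposition II.5** ([20]). Let $M_0,\dots,M_h\in\mathbb N^m$, where the entries of $M_i$ are at most $\nu(i+1)$. Suppose that $M_i\le M_j$ holds for no $i<j$. For fixed $m$, the length $h$ is bounded by a primitive recursive function of $\nu$. In general, $h\le\mathrm{Ack}(p(m+\nu))$ for a primitive recursive $p$.

## III. Simulation by Buffer Automata

The construction has two parts. A pair of automata uses a buffer to check a computation, and a generator supplies the tokens of the buffer. We describe each part and then combine them into one LPN system.

### A. Buffer Automata

**Definition III.1.** A *$d$-buffer automaton* $A$ is a finite automaton with one initial state and no empty moves, in which each edge also carries an update $\delta\in\{-1,0,1\}^d$. For a *capacity* $\kappa\in\mathbb N^d$, a run starts with all buffers at $0$ and must keep buffer $j$ between $0$ and $\kappa_j$. The words with a run ending in an accepting state form $L_\kappa(A)$. The automaton is *deterministic* if each state has at most one outgoing edge per letter. ⋄

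These automata have no test for an empty or a full buffer.

Let $\mathcal T$ be a nondeterministic one-tape Turing machine whose initial state is not accepting. A computation on input $z$ *on $k$ cells* uses a tape of exactly $k\ge\max(1,|z|)$ cells, with the first and last cells flagged. The tape initially holds $z$ padded with blanks, and the head cannot leave it.

A configuration is a word of length $k$ over an alphabet $\Lambda$ that records the cell contents, the head and the state. A *row* is a word over $\Gamma=\Lambda\times\Lambda$ whose upper track is a configuration and whose lower track is a successor of it. The *encoding* of a computation $c_0,\dots,c_h$ on $k$ cells is
$$u_1\#u_2\#\cdots u_h\#\,\square^k\#,$$
where the row $u_i$ has upper track $c_{i-1}$ and lower track $c_i$. The words delimited by $\#$, including the last word $\square^k$, are called *blocks*.

**Lemma III.2.** From $\mathcal T$ and $z$, one can construct in polynomial time a deterministic one-buffer automaton $D$ and a one-buffer automaton $A$ with the following property. For every $k\ge0$, the set $L_k(D)\setminus L_k(A)$ consists exactly of the encodings of accepting computations of $\mathcal T$ on $z$ on $k$ cells.

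*Proof.* Let $J$ be the set of words $u_1\#\cdots u_h\#\square^l\#$, with $h,l\ge1$, such that

- each $u_i$ is a row, of any length;
- the upper track of $u_1$ is an initial configuration for $z$;
- the lower track of $u_h$ is accepting.

A machine step changes only the head cell and one neighbor. Hence $J$ has a deterministic finite automaton of polynomial size. A word of $J$ is a required encoding exactly when all its blocks have length $k$ and the lower track of $u_i$ equals the upper track of $u_{i+1}$ for all $i<h$.

The automaton $D$ checks membership in $J$. It adds $1$ on each letter of an odd-numbered block and subtracts $1$ on each letter of an even-numbered block. Every word of $L_k(D)$ therefore has blocks of length at most $k$. Every word of $J$ whose blocks all have length $k$ belongs to $L_k(D)$.

The automaton $A$ chooses one of two tests and accepts if it completes that test. It leaves the buffer unchanged on all letters not mentioned.

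*Test 1.* Choose a block. Add $1$ on each of its letters and on its closing $\#$.

This test can be completed exactly when some block is shorter than $k$. It remains to consider words of $J$ whose blocks all have length $k$.

*Test 2.* Choose three consecutive blocks.

1. In the first, add $1$ on each letter of a nonempty prefix, and remember the last letter $\gamma$ of that prefix.
2. In the second, subtract $1$ on each letter of a nonempty prefix with last letter $\gamma'$. Require that $\gamma,\gamma'\in\Gamma$ and that the lower symbol of $\gamma$ differs from the upper symbol of $\gamma'$.
3. In the third, add $1$ on every letter.

Let the two prefixes have lengths $i$ and $j$. Step 2 keeps the buffer nonnegative exactly when $j\le i$. Step 3 respects the capacity exactly when $(i-j)+k\le k$. Together these conditions say $i=j$.

Every pair of consecutive rows is followed by a third block, because of the padding block. Thus Test 2 can be completed exactly when two consecutive rows disagree at some position. ∎

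In words, the third block serves as a test for an empty buffer. This lets a single buffer compare equal positions of two configurations.

### B. Generators

A *generator* is an unlabeled Petri net system $H$ with distinguished *output places* $y_1,\dots,y_d$. It may have deadlocks. Each $M\in R(H)$ supplies the capacity
$$\kappa(M)=(M(y_1),\dots,M(y_d)).$$

**Lemma III.3.** The system of Proposition II.4, with initial marking $s+c$, is bounded and reversible.

*Proof.* Reversibility follows from the presence of reverse transitions. Suppose the system is unbounded. By Dickson's lemma, it has reachable markings $M$ and $M+Z$ with $Z\ge0$ and $Z\ne0$. By reversibility, some sequence leads from $M$ to $f+c+2^{2^n}y$. From $M+Z$, the same sequence reaches a second marking with a token in $f$. This contradicts Proposition II.4. ∎

The next construction is classical [13], [14].

**Lemma III.4.** For each $j\ge1$, there is a net $W_j$ of size $O(j)$, with places $s$ and $y$, such that for every $n$ the system $\langle W_j,s+ny\rangle$ is bounded and can put $F_j(n)$ tokens in $y$.

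*Proof.* Consider the following programs over nonnegative counters. A loop repeats a nondeterministically chosen number of times.
$$\begin{aligned}
P_1&:\ \mathbf{loop}\,\{y\mathrel{-}=1;\ c_1\mathrel{+}=1\};\ \ \mathbf{loop}\,\{c_1\mathrel{-}=1;\ y\mathrel{+}=2\},\\
P_{i+1}&:\ \mathbf{loop}\,\{y\mathrel{-}=1;\ c_{i+1}\mathrel{+}=1\};\ \ y\mathrel{+}=1;\ \ \mathbf{loop}\,\{c_{i+1}\mathrel{-}=1;\ P_i\}.
\end{aligned}$$
The net $W_j$ has one place for each counter and each location of $P_j$, with $s$ as the initial location. Repeating every loop as often as possible transforms $y=n$ into $y=F_j(n)$ and returns the other counters to zero.

Since $P_i$ does not change $c_{i+1}$, induction shows that every run is finite, whatever the initial counter values. By König's lemma, the reachability set is finite. ∎

Neither generator need be live. We make them live by allowing each transition to be rehearsed on borrowed tokens.

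**Lemma III.5.** From a system $H$, one can construct in polynomial time a live system $H^\circ$, with additional places, such that

1. every marking of $R(H)$ is the restriction of a marking of $R(H^\circ)$;
2. $H^\circ$ is bounded if $H$ is bounded, and reversible if $H$ is reversible.

The net of $H^\circ$ depends only on the net of $H$, and isolated places remain isolated.

*Proof.* Add places $p_0,p_1,p_2$, with one initial token in $p_0$. For each transition $t:X_t\to Y_t$, add places $a_t,b_t$ and replace $t$ by
$$a_t+X_t\to b_t+Y_t,\qquad p_0\rightleftarrows a_t+p_1,\qquad p_0\rightleftarrows b_t+p_1,$$
$$p_0\to a_t+p_2+X_t,\qquad b_t+p_2+Y_t\to p_0.$$
For $M\in R(H)$, consider the markings
$$M+p_0,\qquad M+a_t+p_1,\qquad M+b_t+p_1,$$
$$M+X_t+a_t+p_2,\qquad M+Y_t+b_t+p_2.$$
For fixed $M$, these markings are mutually reachable, and every new transition is enabled at one of them. The only firings that can leave this group lead from $M+a_t+p_1$ to $M'+b_t+p_1$, where $M[t\rangle M'$ in $H$.

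Thus $R(H^\circ)$ is the union of these finite groups, and passages between groups correspond to firings of $H$. All the claims follow. ∎

### C. Construction of the LPN System

Let $H$ be a generator with $d$ outputs and transition set $T_H$. Let $D$ and $A$ be $d$-buffer automata over $\Sigma$ with disjoint state sets, where $D$ is deterministic. We define an LPN system $G=G(H,D,A)$.

Its places are those of $H$, new places $x_1,\dots,x_d,v_0,v_1$, and a set $Q$ of *control places*. The set $Q$ consists of the states of $D$ and $A$ and three further places $q_0,g,\bot$. The initial marking is that of $H$ plus $q_0+v_0$. The alphabet is the disjoint union
$$E=T_H\cup\Sigma\cup\{\mathsf{go},\mathsf{end},\mathsf r\}.$$
The transitions are as follows.

- **(a)** For each transition $t:X\to Y$ of $H$, there is $q_0+X\xrightarrow{t}q_0+Y$.
- **(b)** For the initial state $q$ of each automaton, there is $q_0\xrightarrow{\mathsf{go}}q$.
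- **(c)** Each automaton edge from $q$ to $q'$, with letter $a$ and update $\delta$, gives a transition labeled $a$ that moves the control token from $q$ to $q'$. It also moves a token from $y_j$ to $x_j$ if $\delta_j=1$, and from $x_j$ to $y_j$ if $\delta_j=-1$.
- **(d)** For each accepting state $q$ of $D$, and for $q=g$, there is $q+v_1\xrightarrow{\mathsf{end}}g+v_1$.
- **(e)** For each accepting state $q$ of $A$, there is $q\xrightarrow{\mathsf{end}}\bot$. For each $e\in E$, there is a loop $\bot\xrightarrow{e}\bot$.
- **(f)** The following transitions have label $\mathsf r$: $q\rightleftarrows\bot$ for $q\in Q\setminus\{\bot\}$; $\bot+x_j\rightleftarrows\bot+y_j$ for each $j$; and $\bot+v_1\to\bot+v_0$.
- **(g)** The only unobservable transition is $v_0\xrightarrow{\varepsilon}v_1$.

A transition labeled $\mathsf r$ is always enabled, and the unobservable subnet is acyclic. So $G$ satisfies the standing assumptions. It also has no infinite unobservable firing sequence.

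**Lemma III.6.** If $H$ is bounded, so is $G$. If $H$ is reversible, so is $G$. If $H$ is live and can reach, from every reachable marking, a marking with all outputs marked, then $G$ is live.

*Proof.* For $M\in R(H)$, let $[M]$ be the finite set of markings obtained as follows. Distribute the $M(y_j)$ tokens between $x_j$ and $y_j$ for each $j$, add one control token, and add one token in $v_0$ or $v_1$.

The markings of $[M]$ are mutually reachable by (f) and (g). Transitions (b)–(g) preserve $[M]$. Firing the copy of $t$ in (a) leads from $[M]$ to $[M']$, where $M[t\rangle M'$ in $H$. Conversely, each such firing of $H$ can be copied at $M+q_0+v_0$.

Hence $R(G)=\bigcup_{M\in R(H)}[M]$, and the first two claims follow. Under the last hypothesis, the transitions (a) are live because $H$ is. Every other transition is enabled somewhere in $[M]$ whenever $M$ marks all outputs. ∎

A *witness* is a word $\tau\,\mathsf{go}\,u\,\mathsf{end}$, where $\tau$ is a firing sequence of $H$ leading to a marking $M$ and
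$$u\in L_{\kappa(M)}(D)\setminus L_{\kappa(M)}(A).$$

**Lemma III.7.**

1. If $w$ is a witness, then for every $i\ge0$ the estimate $\mathcal C(w\,\mathsf{end}^i)$ consists of one marking, which marks $g$.
2. If no prefix of $w\in\mathcal L(G)$ is a witness, then $w$ labels a firing sequence that uses neither (d) nor (g) and never marks $g$. In particular, $|\mathcal C(w)|\ge2$.

*Proof.* 1) Let $w=\tau\,\mathsf{go}\,u\,\mathsf{end}$. The observation contains no $\mathsf r$. A firing sequence with this observation must therefore copy $\tau$, fire a transition (b), and simulate a run of $D$ or $A$ on $u$ with capacity $\kappa(M)$.

The first $\mathsf{end}$ requires an accepting state. Since $u\notin L_{\kappa(M)}(A)$, the simulated run is the unique run of $D$. The $\mathsf{end}$ transition is then of type (d), so (g) has already fired. Such a firing sequence exists, and its final marking is uniquely determined. Further letters $\mathsf{end}$ leave this marking unchanged.

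2) Let $\sigma$ be a firing sequence with observation $w$. Until the control token enters $g$ or $\bot$, only (g) involves $v_0$ or $v_1$. If the token enters neither place, it suffices to delete (g) from $\sigma$.

Otherwise write $\sigma=\sigma_1t\sigma_2$, where $t$ is the first transition that enters $g$ or $\bot$.

*Case 1: $t$ enters $\bot$.* Then $t$ involves neither $v_0$ nor $v_1$. Delete (g) from $\sigma_1$, fire $t$, and produce $\ell(\sigma_2)$ with the loops at $\bot$.

*Case 2: $t$ enters $g$.* Then $t$ has type (d), and $\ell(\sigma_1t)=\tau\,\mathsf{go}\,u\,\mathsf{end}$, where $\tau$ leads to some $M$ in $H$ and $u\in L_{\kappa(M)}(D)$. This prefix is not a witness, so $u\in L_{\kappa(M)}(A)$. Copy $\tau$, enter $A$, and follow an accepting run on $u$. Then enter $\bot$ by (e) and produce $\ell(\sigma_2)$ with its loops.

The sequence obtained never uses (g), so it ends with $v_0$ marked. Appending (g) gives a second marking of $\mathcal C(w)$. ∎

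**Proposition III.8.** The following are equivalent for $G(H,D,A)$:

1. it is weakly detectable;
2. it is periodically weakly detectable;
3. some observation has a singleton estimate;
4. $L_{\kappa(M)}(D)\not\subseteq L_{\kappa(M)}(A)$ for some $M\in R(H)$.

*Proof.* The implications 1)⇒2)⇒3) follow from Definition II.1. The second part of Lemma III.7 gives 3)⇒4), and the first part gives 4)⇒1). ∎

In words, the transitions labeled $\mathsf r$ provide liveness and reversibility but never help to identify the marking. Identification requires a word that $D$ accepts and $A$ rejects.

## IV. Complexity of Verifying Detectability

### A. A Fixed Net with One Buffer

**Definition IV.1.** A *family* consists of the LPN systems
$$G(k)=(N,M_0+k\Delta,E,\ell),\qquad k\ge1,$$
where $\Delta\in\mathbb N^m$. Its *spectrum* for a property is the set of $k$ for which $G(k)$ has that property.

It is a *one-buffer family* if there are places $x,y$, empty at $M_0$, such that $\Delta=y$, every transition preserves $M(x)+M(y)$, and all other places are safe in every $G(k)$. ⋄

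**Proposition IV.2.** The strong and periodically strong detectability spectra of any family are initial segments of the positive integers, possibly empty or infinite.

*Proof.* Every firing sequence of $G(k)$ is one of $G(k+1)$, and the estimates satisfy $\mathcal C_k(w)+\Delta\subseteq\mathcal C_{k+1}(w)$. So any $K$ that works for $G(k+1)$ works for $G(k)$. ∎

**Theorem IV.3.** For a set $S$ of positive integers, the following are equivalent:

1. $\{1^k\mid k\in S\}$ is context-sensitive;
2. $S$ is the weak detectability spectrum of a one-buffer family;
3. $S$ is the periodically weak detectability spectrum of a one-buffer family.

Given 1), a single family realizes both 2) and 3). Its net has arcs of weight one and one unobservable transition. Each $G(k)$ is live, bounded and reversible, and has $\Theta(k)$ basis markings.

*Proof.* The context-sensitive languages are those accepted in nondeterministic linear space [21].

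Assume 2) or 3). A marking of $G(k)$ is specified by the contents of the safe places and by $M(x)\in\{0,\dots,k\}$. An estimate can therefore be stored and updated in space $O(k)$. Guessing the cycle of Proposition II.2 gives 1).

Assume 1). There is a machine that accepts the empty input on $k$ cells exactly when $k\in S$. Take $D$ and $A$ from Lemma III.2. Let $H$ consist of one place $y$ with $k$ tokens and no transitions.

The systems $G(H,D,A)$ form a one-buffer family. Both spectra equal $S$ by Proposition III.8, and Lemma III.6 gives liveness, boundedness and reversibility. There are $2|Q|(k+1)$ reachable markings. The $|Q|(k+1)$ markings containing $v_0$ are reached by observable transitions alone, so they are basis markings. ∎

**Example IV.4.** Primality of a unary number is decidable in linear space. Hence some fixed net with one buffer is weakly detectable exactly when the buffer capacity is prime. ⋄

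**Corollary IV.5.** There is one family as in Theorem IV.3 for which both weak properties satisfy the following.

1. With $k$ in unary, they cannot be decided in nondeterministic work space $o(k)$.
2. With $k$ in binary, they are EXPSPACE-complete.

*Proof.* By the nondeterministic space hierarchy theorem (see [22]), some binary language is accepted in space $O(2^n)$ but not in space $o(2^n)$. By padding, some EXPSPACE-complete language is also accepted in space $O(2^n)$. Let $L$ be their disjoint union, distinguished by the first bit.

Let $S$ consist of the integers with binary expansion $1z$ for $z\in L$. Such an integer $k$ satisfies $2^{|z|}\le k<2^{|z|+1}$. So $S$ in unary is accepted in linear space, and Theorem IV.3 applies. This gives 2).

An algorithm violating 1) would accept $L$ in space $o(2^n)$, since a head position on the input $1^k$ takes only $O(n)$ bits. This contradicts the choice of $L$. ∎

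In words, the observer's cost of one bit per basis marking is optimal up to a constant factor, even for an algorithm designed for this one net.

### B. Live, Bounded and Reversible Systems

We first bound the state space. Related doubly exponential bounds for mutually reachable markings appear in [23]. For bounded systems a short argument suffices.

**Lemma IV.6.** There is a polynomial $p'$ such that, in a bounded and reversible system of size $n$, no place ever holds more than $2^{2^{p'(n)}}$ tokens.

*Proof.* Let $M$ be reachable. By reversibility and Proposition II.3, a sequence of at most $2^{2^{p(n)}}$ transitions leads from $M$ to some $M'\ge M_0$. If $M'\ne M_0$, repeating a sequence from $M_0$ to $M'$ would make the system unbounded. Hence $M'=M_0$.

Each firing changes a place by at most $2^n$, and the entries of $M_0$ are at most $2^n$. So every entry of $M$ is at most $2^n(1+2^{2^{p(n)}})$. ∎

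**Theorem IV.7.** Weak and periodically weak detectability are 2-EXPSPACE-complete for bounded and reversible LPN systems. Hardness holds for systems that are also live and have one unobservable transition.

*Proof.* The upper bound follows from Lemma IV.6 and the search described after Proposition II.2.

For hardness, let a deterministic machine $\mathcal T$ decide a language $L$ within $2^{2^{p(|z|)}}$ cells, where $p$ is a polynomial. On a shorter tape, it stops without accepting if it runs out of cells. Given $z$, put $n=p(|z|)$ and take $D,A$ from Lemma III.2. Let $H$ be the system of Proposition II.4 with output $y$, and form
$$G=G(H^\circ,D,A).$$
This takes polynomial time.

By Lemmas III.3 and III.5, $H^\circ$ is live, bounded and reversible. It can put $2^{2^n}$ tokens in $y$, and by reversibility it can do so from every reachable marking. By Lemma III.6, $G$ is live, bounded and reversible.

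If $z\in L$, then $\mathcal T$ accepts $z$ on $2^{2^n}$ cells, a capacity that $H^\circ$ supplies. If $z\notin L$, then $\mathcal T$ accepts $z$ on no number of cells. By Lemma III.2 and Proposition III.8, each weak property holds for $G$ exactly when $z\in L$. ∎

The hard instances have a gap. Either some observation identifies the marking permanently, or no observation identifies it even once.

**Corollary IV.8.** There are weakly detectable, live, bounded and reversible systems of size polynomial in $n$ in which every observation with a singleton estimate has length at least $2^{2^{2^n}}$. Their observers have at least that many states.

*Proof.* In the preceding construction, use a machine that on input $1^n$ marks $2^{2^n}$ cells, runs a binary counter through all its values on them, and then accepts. By Lemma III.7, an observation with a singleton estimate contains the encoding of this computation. A shortest such observation visits no observer state twice. ∎

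By Lemma IV.6, observers in this class have at most triply exponential size. The number of exponentials in Corollary IV.8 is therefore optimal.

The construction also settles two related problems. A system is *current-state opaque* with respect to a secret place if every nonempty estimate contains a marking in which that place is empty.

**Corollary IV.9.** For live, bounded and reversible LPN systems, language equality and current-state opacity with respect to a secret place are 2-EXPSPACE-complete.

*Proof.* The upper bounds follow from Lemma IV.6 by searching the observer, or the product of two observers.

For hardness, take $G$ from Theorem IV.7. By Lemma III.7, $G$ is opaque with respect to $g$ exactly when there is no witness.

Let $G^-$ be $G$ without the transitions (d). The proof of Lemma III.6 applies unchanged to $G^-$. Every firing sequence labeled by a witness uses (d), so no witness belongs to $\mathcal L(G^-)$. If there is no witness, Lemma III.7 gives $\mathcal L(G^-)=\mathcal L(G)$. Hardness follows because 2-EXPSPACE is closed under complement. ∎

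### C. Dropping Reversibility or Boundedness

**Theorem IV.10.** Both weak properties are Ackermann-complete for live and bounded LPN systems, and undecidable for live and reversible LPN systems. One unobservable transition suffices for the lower bounds.

*Proof.* In a bounded system, consider a shortest firing sequence to a given marking. It cannot visit $M$ and later $M'\ge M$. Equality would allow a shorter sequence, and strict inequality would imply unboundedness. Proposition II.5 thus bounds all reachable markings, and Proposition II.2 gives membership in Ackermann.

For hardness, let $\mathcal T$ decide a language within $\mathrm{Ack}(p(|z|))$ cells, where $p$ is primitive recursive. Repeat the proof of Theorem IV.7 with $n=p(|z|)$ and $H=\langle W_n,s+ny\rangle$. The system $H^\circ$ is live and bounded, and supplies the capacity $\mathrm{Ack}(n)$. One of its transitions produces a token in $y$, so liveness ensures that $y$ can always be marked again. Lemma III.6 and Proposition III.8 apply as before.

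For undecidability, let $H$ have one place $y$ and the two transitions $0\to y$ and $y\to0$. This generator is live and reversible and supplies every capacity. For any machine $\mathcal T$ and input $z$, the system $G(H,D,A)$ is then live and reversible. It has either weak property exactly when $\mathcal T$ accepts $z$. ∎

**Theorem IV.11.** For either weak property, the spectra of families whose members are all bounded are exactly the primitive recursive sets of positive integers. Each such set is realized by a family of live and bounded systems.

*Proof.* A family has a fixed number of places. The upper bound in the preceding proof is then primitive recursive in $k$, and so is the spectrum.

Conversely, let $S$ be primitive recursive. Choose a machine $\mathcal T$ that, on empty input, guesses an integer $i\ge1$ while visiting a special state $q_*$ exactly $i$ times. It then decides whether $i\in S$ without visiting $q_*$ again. For some fixed $j$, this needs at most $F_j(i+3)$ cells.

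Take $D,A$ from Lemma III.2. Call a letter *special* if its upper symbol carries $q_*$. Add a second buffer as follows.

- The automaton $D'$ behaves as $D$, and also adds $1$ to the second buffer on every special letter.
- The automaton $A'$ either behaves as $A$ or performs a third test. This test reads the whole word, adding $1$ to the second buffer on every special letter and on the first $\#$.

At capacity $(\kappa_1,\kappa_2)$, the automaton $D'$ requires at most $\kappa_2$ special letters. The third test accepts when there are fewer than $\kappa_2$. Hence $L_\kappa(D')\setminus L_\kappa(A')$ consists of the encodings of accepting computations on $\kappa_1$ cells with $i=\kappa_2$.

Let $H$ be $\langle W_j,s+(k+3)y\rangle$ with output $y_1=y$, together with an isolated output $y_2$ holding $k$ tokens. The systems $G(H^\circ,D',A')$ form a family with $\Delta=y_1+y_2$. As in Theorem IV.10, they are live and bounded.

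Every supplied capacity has $\kappa_2=k$, and one has $\kappa_1=F_j(k+3)$. By Proposition III.8, both spectra equal $S$. ∎

### D. Limits of the Verifier Net Approach

Adding copies to a verifier net does not make the weak properties easy to check. Take the family of Corollary IV.5 and synchronize any fixed number $j$ of copies of $G(k)$. The result has $O(k^j)$ reachable markings, each described by $O(\log k)$ bits. Its reachability graph and its BRG can be generated in space $O(\log^2k)$.

By Corollary IV.5, no test running in polylogarithmic space on these graphs decides weak detectability. This excludes every fixed Boolean combination of conditions saying that a node or a cycle is reachable within a set of nodes recognizable in logarithmic space.

The strong properties do admit tests in nondeterministic logarithmic space on the reachability graph [3]. By Lemma IV.6, they are therefore in EXPSPACE for bounded and reversible systems. By Theorem IV.7 and the space hierarchy theorem, the weak properties on this class have no polynomial-time reduction to the strong ones.

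**Remark.** We use [3] here because the marked-state criterion for periodically strong detectability in [8, Section IV-B] is not sufficient as stated. Consider the transitions $p\xrightarrow{a}p$, $p\xrightarrow{a}q$ and $q\xrightarrow{b}p$, with one token in $p$. Every cycle of the verifier passes through $(p,p)$, and this state is marked on account of the cycle labeled $ab$. Nevertheless, $\mathcal C(a^i)=\{p,q\}$ for all $i\ge1$.

## V. Conclusion

Weak and periodically weak detectability are 2-EXPSPACE-complete for live, bounded and reversible labeled Petri nets. Without reversibility they are Ackermann-complete, and without boundedness they are undecidable. Searching the observer is thus optimal in the worst case for both bounded classes. It is also optimal in nondeterministic space, up to a constant factor, for a single net with one buffer. Algorithms of substantially lower complexity must therefore restrict the structure of the net or its labeling further.
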